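# Noise Helps: On the Limits of Overfitting in Over-Realized Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

A dictionary that is wider than the ground truth can use its spare columns to fit noise. Chidambaram, Wu, Cheng and Ge (2023) constructed such a dictionary that has lower reconstruction loss than the ground truth but does not contain it. They concluded that minimizing this loss can fail however strong the signal is. We determine how far their result can be pushed when supports are uniform and coefficients are Gaussian.

For strong $k$-sparse signals built from $p$ atoms, we show that the best dictionary of width $q$ beats the ground truth by $2k\sigma^2\log(q/p)$, up to lower-order terms. Missing a fraction $\beta$ of the atoms forfeits about $2\beta k\sigma^2\log p$ of this gain when $k=p^{o(1)}$. For fixed $k$, we then prove that *every* near-minimizer of the unmasked loss recovers *every* atom, with squared error at most $\mathrm{polylog}(q)$ times the noise-to-signal variance ratio. This holds from nearly quadratic up to stretched-exponential widths. At these widths the noiseless loss has minimizers far from all atoms, so it is the noise that forces recovery.

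## 1 Introduction

In sparse coding, an observation $y\in\mathbb R^d$ is modeled as a combination of $k$ of the $p$ columns (*atoms*) of an unknown dictionary $A$, plus noise of variance $\sigma^2$ per coordinate. Since $p$ is rarely known, one often fits a dictionary $B$ with $q>p$ columns and hopes to find the atoms of $A$ among them. This is the *over-realized* setting of Sulam et al. (2022).

There are two reasons for pessimism when $q$ is large. First, once $q\ge p^2$, a perfect fit to noiseless data does not identify $A$. The vectors $A_i+A_j/2$ with $i\ne j$ represent every signal with $k$ terms, and none of them is close to an atom.

Second, spare columns can fit noise. Chidambaram et al. (2023, Theorem 3.2) construct a dictionary with $\Omega(p^2d)$ columns whose loss is below that of $A$ by $\Omega(k\sigma^2)$ and whose recovery error is $\Omega(\sigma^2)$. We call this their *overfitting theorem*. They interpret it as a failure of loss minimization at every signal strength, and they propose a masked loss for which $A$ becomes optimal as the signal grows.

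However, a dictionary that beats $A$ may itself be far from optimal. This leaves two questions open:

> *How much can an over-realized dictionary gain by overfitting? And do the dictionaries that gain the most actually lose the ground truth?*

### 1.1 Main Contributions and Outline

Section 2 gives the setup, and Section 3 answers both questions for uniform supports and Gaussian coefficients.

Theorem 3.2 is a lower bound on the loss of an arbitrary dictionary in terms of its width and the number of atoms it misses, together with a nearly matching construction. In this model, the construction improves the overfitting theorem to constant recovery error at width $p^2\,\mathrm{polylog}(p)$. The lower bound shows that every dictionary with constant recovery error is substantially suboptimal.

Theorem 3.5 shows that the overfitting theorem cannot be upgraded to a statement about minimizers. For fixed $k$ and strong signals, every near-minimizer consists almost entirely of tight clusters around the true atoms, and no atom is left out. We assume nothing about the incoherence or conditioning of the learned dictionary.

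The reason is that fitting noise requires many alternative representations of each signal. A perturbed copy of one atom is useful on a $k/p$ fraction of the supports, while a mixture of two atoms is useful on only about a $(k/p)^2$ fraction. The most economical way to overfit is therefore to copy the truth.

### 1.2 Related Work

**Dictionary Recovery.** Gribonval et al. (2015) find a local minimum near $A$ under noise when $q=p$. Garfinkle and Hillar (2019) prove stable recovery of some or all atoms under bounded noise; for $k\ge2$, their width condition requires $q<2p$. Sulam et al. (2022) allow arbitrary widths, but they treat noiseless data and bound the recovery error through the $1$-sparse risk. The closest work is Chidambaram et al. (2023), whose loss and error measure we use. We know of no earlier recovery guarantee for unconstrained minimizers of the noisy $k$-sparse loss at widths above $p^2$.

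**Sparse Autoencoders.** Peng et al. (2026) prove that near-optimal dictionaries recover prevalent atoms from noiseless data. They require a lower restricted isometry property of the learned dictionary, which excludes the clusters found here. Dorrell (2026) explains feature splitting through optimality conditions for a nonnegative $\ell_1$ objective.

**Lossy Compression.** Fletcher et al. (2006), Akçakaya and Tarokh (2007), and Jeong and Kim (2009) relate dictionary size to the approximation error of unstructured signals. Our construction adapts the sparse regression codes of Venkataramanan et al. (2014), with one section of the code attached to each atom. Splitting a codeword goes back at least to Linde et al. (1980), and testing optimality by inserting or deleting codewords is standard in quantization (see Graf et al., 2008). Our use of Ehrhard's inequality follows Kwapień (1994) and Paouris and Valettas (2018).

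## 2 Preliminaries and Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $P_V$ for the orthogonal projection onto a subspace $V$. The $i$-th column of $A$ is $A_i$, and $A_S$ collects the columns indexed by $S$. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

### 2.1 Background on Sparse Coding

The population reconstruction loss and its optimal value at width $q$ are
$$
L(B,k)=\mathbb E_y\Big[\min_{\|\hat z\|_0\le k}\|y-B\hat z\|^2\Big],\qquad L^*(q)=\inf_{B\in\mathbb R^{d\times q}}L(B,k).
$$
We work with near-minimizers, so the infimum need not be attained. Rescaling columns does not change the loss, and we take them to be unit vectors. The recovery error is
$$
d_R(A,B)=\frac1p\sum_{i=1}^p\ \min_{j\in[q],\,c=\pm1}\|A_i-cB_j\|^2\le 2 .
$$
We say that $B$ *$\delta$-misses* $A_i$ if $\|A_i-cB_j\|>\delta$ for all $j$ and both signs $c$.

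### 2.2 Conditions on the Ground Truth

A matrix $A$ satisfies the restricted isometry property $(2k,\tfrac12)$-RIP if
$$
\tfrac12\|v\|^2\le\|Av\|^2\le\tfrac32\|v\|^2\quad\text{for all $2k$-sparse } v.
$$
Gaussian matrices with normalized columns satisfy this with high probability once $d$ is a large multiple of $k\log p$ (Baraniuk et al., 2008).

## 3 Main Results

**Assumption 3.1.** Let $k\ge2$ and $p\ge d\ge2k$. The matrix $A\in\mathbb R^{d\times p}$ has unit columns and satisfies $(2k,\frac12)$-RIP. Observations are
$$
y=\sigma_zAz+\sigma g,
$$
where the support $S$ of $z$ is a uniform $k$-subset of $[p]$, the nonzero entries of $z$ are independent standard Gaussians, and $g\sim\mathcal N(0,I_d)$ is independent of $z$. We take $\sigma,\sigma_z>0$ and write $R=\sigma_z/\sigma$.

Our first result allows growing sparsity. Its constants, including $C_0$, are absolute.

**Theorem 3.2 (The Price of Missing Atoms).** *Under Assumption 3.1, let $q\ge p$, $d\ge C_0k\log^3q$ and $R\ge p^{3k}$. Put $\delta=p^{2k+1}/R$.*

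*(a) If $B\in\mathbb R^{d\times q}$ $\delta$-misses at least $\beta p$ atoms, then*
$$
\frac{L(B,k)}{\sigma^2}\ \ge\ d-2k\log\frac qp+2\beta k\log\frac pk-O(k\log\log q).
$$

*(b) Suppose that $\beta=0$, or that $\beta p\in[p]$ and $q\ge p^2$. Then some $B\in\mathbb R^{d\times q}$ $\frac14$-misses at least $\beta p$ atoms and satisfies*
$$
\frac{L(B,k)}{\sigma^2}\ \le\ d-2k\log\frac qp+2\beta k\log p+O(k\log\log q).
$$

**Proof Sketch.** Choosing among $N$ subspaces that nearly contain the signal removes at most about $2\sigma^2\log N$ of noise energy. A typical support has at most about $(q/p)^k$ suitable sets of columns, and each missed atom in the support divides this number by $p/k$. For the construction, we surround each atom, or each mixture $A_i+A_j/2$, with a small random codebook.

Taking $q=p$ in part (a) gives $L(A,k)\ge\sigma^2(d-O(k\log\log p))$, and clearly $L(A,k)\le\sigma^2d$. Comparing (a) with the case $\beta=0$ of (b) then gives the following.

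**Corollary 3.3.** *In the setting of Theorem 3.2,*
$$
L(A,k)-L^*(q)=2k\sigma^2\log(q/p)\pm O(k\sigma^2\log\log q).
$$
*Every $B\in\mathbb R^{d\times q}$ with $L(B,k)\le L^*(q)+k\sigma^2$ satisfies*
$$
d_R(A,B)\le\delta^2+O\Big(\frac{\log\log q}{\log(p/k)}\Big).
$$

**Remark 3.4.** With $\beta=1$ and $q=p^2\,\mathrm{polylog}(p)$, part (b) gives a dictionary that beats $A$ by $k\sigma^2$ and has $d_R\ge1/16$. Unlike the width in the overfitting theorem, this width does not grow with the signal. For $k=p^{o(1)}$ and polynomial widths $q\ge p^2$, the best dictionary that misses all atoms has loss $L^*(q)+(2+o(1))k\sigma^2\log p$.

Corollary 3.3 cannot detect a single missed atom, because the price of one atom is far smaller than the error term in Theorem 3.2. Our second result overcomes this by comparing a near-minimizer with modifications of itself.

**Theorem 3.5 (Recovery Without Masking).** *For each $k\ge2$ there is a constant $C=C(k)$ with the following property. Under Assumption 3.1, suppose that*
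$$
p^2\log^2q\ \le\ q\ \le\ \exp(d^{1/C})
$$
*with $q\ge p$. Let $B\in\mathbb R^{d\times q}$ be any dictionary with $L(B,k)\le L^*(q)+\sigma^2/p$.*

*(a) For every $R$, we have $d_R(A,B)\le(\log q)^C R^{-1/C}$.*

*(b) If $R\ge p^{3k}$, then every atom of $A$ is within $(\log q)^C/R$ of a column of $B$, up to sign. In particular,*
$$
d_R(A,B)\le(\log q)^{2C}\,\frac{\sigma^2}{\sigma_z^2}.
$$
*Moreover, for all but $q/\log q$ columns of $B$, the distance to the nearest $\pm A_i$ lies between $(\log q)^{-C}/R$ and $(\log q)^C/R$.*

**Proof Sketch.** Inserting a random codebook cannot improve $B$ much, so $B$ must already fit the noise well on most samples. By counting, it does so using copies of true atoms. Spare columns can always be used profitably, so few columns of $B$ can be redundant. Together, these facts imply that samples involving a missed atom $A_i$ are fit poorly.

We then move a thinned copy of another atom's cluster to $A_i$. Ehrhard's inequality shows that the thinning costs little. The new cluster is worth more than the columns it displaces, contradicting near-optimality.

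**Remark 3.6.** Take $k$ fixed, $p=2d$, a normalized Gaussian matrix $A$, and $R$ polynomial in $p$. With high probability this model meets the assumptions of both main theorems of Chidambaram et al. (2023). The width in their overfitting theorem is then polynomial in $p$ and lies in the range of Theorem 3.5. Their existence statement is not contradicted, but it does not extend to minimizers, whose error decreases with the signal strength.

For any fixed width in this range, the error of all near-minimizers tends to zero as $\sigma\to0$. At $\sigma=0$, in contrast, the normalized vectors $A_i+A_j/2$ have zero loss and $d_R\ge1/10$, as the proof of Theorem 3.2(b) shows. Full proofs appear in Appendix A.

## 4 Conclusion

For uniform supports and strong Gaussian signals, we have determined the gain from overfitting to leading order. We have also shown that, for fixed sparsity, the dictionaries attaining this gain recover the ground truth without masking.

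These results concern the population loss with exhaustive decoding. They do not conflict with the experiments of Chidambaram et al. (2023), which use small samples, greedy decoding and much higher noise.

Three questions remain open. We do not know whether all atoms are recovered when $k$ grows, or when $R$ is only polylogarithmic. In those regimes we have only the average guarantees of Corollary 3.3 and Theorem 3.5(a), respectively. We also do not know which other distributions of $z$ admit the same conclusions.

## A Full Proofs

Rescale so that $\sigma=1$, and write $y=x+g$ with $x=RAz$. Set
$$
m=q/p,\qquad \kappa=p/k,\qquad \ell=\log q,\qquad\theta=1-1/\ell .
$$
By enlarging $C_0$ or $C$, we may assume that $\ell$ exceeds any required constant. We treat dictionaries as multisets of columns and pad them by repetition when convenient. Auxiliary columns need not be normalized.

Define the *gain* of a subspace $V$ and of a dictionary $B$ by
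$$
G(V)=\tfrac12\big(\|g\|^2-\operatorname{dist}(y,V)^2\big),\qquad G_B=\max_{T\subseteq B,\ |T|=k}G(V_T),
$$
where $V_T=\operatorname{span}T$. A maximizing $T$, with ties broken in a fixed order, is the *optimal set*. We have $L(B,k)=d-2\,\mathbb EG_B$, and $G_B\ge0$ whenever $B$ contains $A$. Expanding the square gives
$$
G(V)=\tfrac12\|P_Vg\|^2-\langle P_{V^\perp}x,g\rangle-\tfrac12\|P_{V^\perp}x\|^2, \tag{A.1}
$$
which is convex in $g$ for fixed $x$.

Let $U_S=\operatorname{span}A_S$. For $\dim V\le k$, put
$$
\Delta(S,V)=\max\{\operatorname{dist}(u,V):u\in U_S,\ \|u\|=1\}.
$$
If $\Delta(S,V)<1$, then $\dim V=k$ and $\Delta(S,V)$ is the sine of the largest principal angle. In that case every unit vector of $V$ is also within $\Delta(S,V)$ of $U_S$. We call a $k$-set $T$ *$\rho$-aligned* with $S$ if $\Delta(S,V_T)\le\rho$.

### A.1 Proof of Theorem 3.2

**Lemma A.1.** *If $\dim V\le k$, then*
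$$
\mathbb E[e^{\theta G(V)}\mid x]\le\ell^{k/2}e^{-\operatorname{dist}(x,V)^2/(4\ell)},\qquad
\mathbb E[e^{\theta G(V)}\mid S]\le\ell^{k/2}\min\Big\{1,\frac{2\sqrt\ell}{R\,\Delta(S,V)}\Big\}.
$$

*Proof.* By (A.1) and the independence of $P_Vg$ and $P_{V^\perp}g$, the first expectation equals
$$
(1-\theta)^{-\dim V/2}\exp\big(-\theta(1-\theta)\|P_{V^\perp}x\|^2/2\big).
$$
This gives the first bound. By RIP, $P_{V^\perp}A_S$ has a singular value of at least $\Delta/\sqrt2$. Hence $\|P_{V^\perp}x\|^2\ge R^2\Delta^2\xi^2/2$ for a standard Gaussian $\xi$. Averaging over $\xi$ produces the factor $(1+R^2\Delta^2/(4\ell))^{-1/2}$. ∎

We next attach labels to columns. For a unit column $b$, fix a $k$-sparse $\alpha$ minimizing $\|b-A\alpha\|$. The *first* and *second labels* of $b$ are distinct indices of the largest and second largest entries of $\alpha$ in absolute value. Choose the sign of $b$ so that the entry at the first label is nonnegative. Call $b$ *$\rho$-pure* if $\|b-A_i\|\le6k\rho$, where $i$ is its first label. Put $\rho_0=1/(100k)$.

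**Lemma A.2.** *Let $\rho\le\rho_0$.*

*(i) If $\operatorname{dist}(b,U_S)\le\rho$, then the first label of $b$ is in $S$. If in addition $b$ is not $\rho$-pure, then its second label is in $S$.*

*(ii) Fix a subspace $W$ of dimension $j$. The probability over $S$ that all unit vectors of $W$ are within $\rho$ of $U_S$ is at most $\kappa^{-j}$.*

*Proof.* By RIP, two $k$-sparse vectors whose images under $A$ are within $\rho$ of the same point differ by at most $3\rho$.

(i) The entries of $\alpha$ outside $S$ therefore have magnitude at most $3\rho$. Since $\|\alpha\|_1\ge\|A\alpha\|\ge1-\rho$, the largest entry $\alpha_i$ is at least $(1-\rho)/k>3\rho$. Thus $i\in S$. If the second label is outside $S$, then all other entries have magnitude at most $3\rho$, so $\|b-\alpha_iA_i\|\le3k\rho$. This implies $|\alpha_i-1|\le3k\rho$, and hence $b$ is $\rho$-pure.

(ii) Suppose some support $S_0$ has the stated property. For $w\in W$, let $\phi(w)\in\mathbb R^{S_0}$ be the coefficient vector of $P_{U_{S_0}}w$. Let $J$ be the set of $i$ such that $|\phi(w)_i|>3\rho$ for some unit $w\in W$. Every support with the stated property contains $J$.

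If $|J|<j$, then $\phi(w)$ vanishes on $J$ for some unit $w\in W$. This gives $1-\rho\le\|\phi(w)\|_1\le3k\rho$, which is false. Thus $\mathbb P(J\subseteq S)\le\kappa^{-|J|}\le\kappa^{-j}$. ∎

For a given $\rho$, let $J(T)$ be the set of first labels of the $\rho$-pure columns in $T$. Let $N_S$ count the columns of $B$ with first label in $S$, and let $M_S$ count those with both labels in $S$. Define
$$
Z_S=N_S+\kappa M_S+km,\qquad X_S=\frac{k!}{Z_S^k}\sum_{T\ \rho\text{-aligned with }S}\kappa^{\,k-|J(T)|}.
$$

**Lemma A.3.** *If $B$ has $q$ columns and $\rho\le\rho_0$, then $\mathbb EZ_S\le3km$ and $\mathbb EX_S\le(2e)^k$.*

*Proof.* We have $\mathbb EN_S=q/\kappa=km$ and $\mathbb EM_S\le q/\kappa^2$, which gives the first bound.

Split an aligned set $T$ into $h$ impure columns and a set $T'$ of $k-h$ pure columns, whose set of first labels is $J$. By Lemma A.2(i), the impure columns can be chosen in at most $M_S^h/h!\le(Z_S/\kappa)^h/h!$ ways. Also $J\subseteq S$, so $Z_S\ge N_J$, where $N_J$ counts the columns with first label in $J$.

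For given $h$ and $J$, there are at most $N_J^{k-h}/(k-h)!$ choices of $T'$. A set $T'$ that lies in an aligned set is linearly independent. By Lemma A.2(ii), each fixed $T'$ therefore lies in an aligned set with probability at most $\kappa^{-(k-h)}$. Multiplying these bounds cancels the powers of $Z_S$ and $N_J$, leaving
$$
\mathbb EX_S\le\sum_{h=0}^k\binom kh\sum_{J\subseteq[p]}\kappa^{-|J|}=2^k(1+k/p)^p\le(2e)^k .\qquad∎
$$

**Proof of Theorem 3.2(a).** Take $\rho=p^{2k}/R$, so that $\rho\le\rho_0$ and $6k\rho\le\delta$. Let $r_S$ count the $\delta$-missed atoms in $S$, so that $\mathbb Er_S\ge\beta k$. No pure column has a missed atom as its first label. Hence $k-|J(T)|\ge r_S$ for every aligned $T$, and the number of aligned sets is at most $\kappa^{-r_S}X_SZ_S^k/k!$.

There are at most $q^k$ other sets, and
$$
\frac{q^k}{R\rho}=(m/p)^k\le\kappa^{-r_S}\frac{Z_S^k}{k!}.
$$
Summing Lemma A.1 over all $T$ gives
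$$
\mathbb E[e^{\theta G_B}\mid S]\le\ell^{k/2}\,\kappa^{-r_S}\,\frac{Z_S^k}{k!}\,\big(X_S+2\sqrt\ell\big).
$$
Take logarithms and average over $S$. Jensen's inequality and Lemma A.3 give
$$
\theta\,\mathbb EG_B\le k\log(3em)-\beta k\log\kappa+O(k\log\ell).
$$
Dividing by $\theta$ changes the right side by $O(k)$. The claim follows from $L(B,k)=d-2\,\mathbb EG_B$. ∎

The construction rests on the next lemma, which holds for every $R$.

**Lemma A.4.** *Let $d\ge C_0k\ell^3$. Consider finitely many vectors $v_a$ with integer budgets $1\le n_a\le q$. Suppose each support $S$ has a set $I(S)$ of $k$ indices such that*
$$
x=R\sum_{a\in I(S)}\zeta_av_a,
$$
*where, given $S$, each $\zeta_a$ is a linear function of $z$ with standard deviation in $[\frac12,2k]$. Then there is a set $D$ of at most $\sum_an_a$ vectors, each within $6p\sqrt\ell/R$ of some $v_a$, such that $G_D\ge0$ always and*
$$
\mathbb P\Big(G_D\ge\sum_{a\in I(S)}\log n_a-O(k\log\ell)\Big)\ge1-O(k/p).
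$$

*Proof.* Include every $v_a$ in $D$, which ensures $G_D\ge0$. If $n_a<e\ell^6$, include nothing else for $a$, use $v_a$ unperturbed, and omit $a$ from the sums below. This costs $O(\log\ell)$ per index. For the other indices, put $\tau_a=\sqrt{2\log(n_a/\ell^6)}\in[1,\sqrt{2\ell}]$.

Let $\Sigma$ consist of the numbers $\pm(1+1/\ell)^r$, $r\in\mathbb Z$, with magnitude in $[p^{-2},3p\sqrt\ell]$. Then $|\Sigma|=O(\ell^2)$. For each $a$, draw $\lfloor(n_a-1)/|\Sigma|\rfloor$ independent vectors $u\sim\mathcal N(0,I_d/d)$. For each draw with $\|u\|\le2$, include $v_a+su/R$ for all $s\in\Sigma$.

Except with probability $O(k/p)$, all $|\zeta_a|$ lie in $[1/p,p^2]$. We can then choose $s_a\in\Sigma$ with $\zeta_as_a\in[\tau_a,(1+1/\ell)\tau_a]$.

Given the sample, $\sqrt d\,\langle u,g/\|g\|\rangle$ is a standard Gaussian. It lies in $[\tau_a,\tau_a+1/\tau_a]$ with probability $\Omega(\ell^{5}/n_a)$. There are $\Omega(n_a/\ell^2)$ draws, so one of them succeeds except with probability $1/q$. Let $u_a$ be the first that does. This selection does not affect the components orthogonal to $g$. In particular, $\|u_a\|\le2$ except with probability $1/q$.

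The selected columns represent $x+w$, where $w=\sum_a\zeta_as_au_a$. Put $Q=\sum_a\tau_a^2\le2k\ell$. The component of $w$ along $g$ is $(Q+O(k))/\sqrt d$. Its orthogonal component has squared norm $(Q+O(k))Y/d$, where $Y\sim\chi^2_{d-1}$. Except with probability $O(1/q)$, both $\|g\|^2/d$ and $Y/d$ equal $1+O(\sqrt{\ell/d})=1+O(1/\ell)$. Therefore
$$
G_D\ge\langle g,w\rangle-\tfrac12\|w\|^2\ge\tfrac12Q-O(k)-O(k^2\ell^2/d)=\tfrac12Q-O(k).
$$
Finally, fix a realization of $D$ whose failure probability is at most the average. ∎

**Proof of Theorem 3.2(b).** Choose $\mathcal M\subseteq[p]$ of size $\beta p$. As base vectors, take

- $A_i$ for $i\notin\mathcal M$, with budget $\lfloor m\rfloor$;
- $A_i+A_j/2$ for $i\in\mathcal M$ and $j\ne i$, with budget $\lfloor m/p\rfloor$.

The total budget is at most $q$. Given $S$, use $A_i$ for each $i\in S\setminus\mathcal M$. For each $i\in S\cap\mathcal M$, use $A_i+A_j/2$ with any $j\in S\setminus\{i\}$.

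These vectors form the matrix $A_S(I+H/2)$, where $H$ has zero diagonal and each column of $H$ is zero or a standard basis vector. All powers of $H$ have entries in $\{0,1\}$. Thus $(I+H/2)^{-1}=\sum_{r\ge0}(-H/2)^r$ has entries of magnitude at most $2$ and diagonal entries at least $\frac12$. Lemma A.4 therefore applies. Its failure event costs at most $k\ell\cdot O(k/p)=O(k)$ in expectation, so
$$
\mathbb EG_D\ge k\log m-\beta k\log p-O(k\log\ell).
$$

For $i\in\mathcal M$, RIP shows that $A_i$ is at distance at least $1/\sqrt{10}$ from the line through each base vector. The base vectors have norm at least $1/\sqrt2$, and the perturbations have norm at most $6p\sqrt\ell/R<1/100$. After normalization, $D$ therefore $\frac14$-misses every atom in $\mathcal M$. ∎

### A.2 Proof of Theorem 3.5

From now on $k$ is fixed, and $O(\cdot)$ may depend on it. We write $X\lesssim Y$ if $X\le\ell^KY$ for some $K$ depending only on $k$. In particular, $K$ never depends on $C$ or on the parameter $\varepsilon$ below. We choose $C$ last, so $d$, $p$ and $m$ exceed any required power of $\ell$.

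Let $G^*=(d-L^*(q))/2$. Call a dictionary *$\gamma$-optimal* if it has at most $q$ columns and expected gain at least $G^*-\gamma$. The dictionary in the theorem is $(1/p)$-optimal.

For $s\le2k\ell$, Lemma A.1 and Markov's inequality give
$$
\mathbb P(G(V)\ge s\mid x)\lesssim e^{-s}e^{-\operatorname{dist}(x,V)^2/(4\ell)}, \tag{A.2}
$$
$$
\mathbb P(G(V)\ge s\mid S)\lesssim e^{-s}w(S,V),\qquad w(S,V):=\min\Big\{1,\frac1{R\Delta(S,V)}\Big\}. \tag{A.3}
$$
If $B$ has at most $3q$ columns, the same lemma gives $\mathbb P(G_B\ge s)\le(3q)^k\ell^{k/2}e^{-s/2}$ for all $s\ge0$. Integrating from $s=8k\ell$ shows that, for any event $E$,
$$
\mathbb E[\max(G_B,0)\mathbf 1_E]\le8k\ell\,\mathbb P(E)+1/q. \tag{A.4}
$$

**Lemma A.5 (Insertion).** *Let $B$ be $\gamma$-optimal. If $|D|+p\le q$, then*
$$
\mathbb E[G_{B\cup D}-G_B]\le\gamma+O(\ell)\,\frac{|D|+p}{q}. \tag{A.5}
$$
*Moreover, there is $K_1=K_1(k)$ such that, whenever $\max(\gamma,1/p)\le\varepsilon\le\frac12$,*
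$$
\mathbb P(G_B<t_\varepsilon)\lesssim\varepsilon,\qquad t_\varepsilon:=k\log(\varepsilon m)-K_1\log\ell. \tag{A.6}
$$

*Proof.* Pad $B$ to $q$ columns and let $B'=B\cup D\cup A$. Delete the $|D|+p$ columns of $B$ that appear least often in the optimal set for $B'$. The probability that any of them is used is at most $k(|D|+p)/q$. The remaining dictionary has $q$ columns, so its expected gain is at most $G^*$. It contains $A$, so its gain is nonnegative. Applying (A.4) to $B'$ proves (A.5).

Now take $D$ from Lemma A.4, with base vectors $A_i$ and budgets $\lfloor\varepsilon m\rfloor$. For suitable $K_1$, we have $G_D\ge t_\varepsilon+1$ except with probability $O(1/p)$. By (A.5) and Markov's inequality, $\mathbb P(G_D\ge G_B+1)\lesssim\varepsilon$. ∎

For a parameter $\varepsilon$, set
$$
\Lambda=\varepsilon^{-(2k+1)},\qquad\rho=\Lambda/R .
$$
Call $\varepsilon$ *admissible* if $\varepsilon\le\ell^{-2}$ and $\Lambda^2\le\min(p,R)$. In that case $\varepsilon\ge1/p$, $\rho\le1/\Lambda\le\rho_0$ and $\varepsilon R\ge\ell^8\Lambda$.

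**Lemma A.6 (Typical Samples).** *Let $\varepsilon$ be admissible and let $B$ be $\varepsilon$-optimal. The following hold outside an event of probability $\lesssim\varepsilon$.*

*(i) We have $G_B\ge t_\varepsilon$, and $\varepsilon\le|z_j|\le\ell$ for all $j\in S$. Also $\|P_Wg\|\le\ell$ for every subspace $W$ spanned by at most $2k$ columns of $B$.*

*(ii) The optimal set is $\{b_j\}_{j\in S}$, where $b_j$ is $\rho$-pure with first label $j$.*

*(iii) The optimal approximation $\hat y=\sum_j\hat z_jb_j$ satisfies $\|\hat y-x\|=O(\ell\Lambda)$ and $|\hat z_j-Rz_j|=O(\ell\Lambda)$. Consequently, $\varepsilon R/2\le|\hat z_j|\le2\ell R$.*

*Proof.* Part (i) follows from (A.6), Gaussian tail bounds and a union bound over at most $q^{2k}$ subspaces.

For (ii), call $S$ *compatible* with $T$ if $\operatorname{dist}(A_Sv,V_T)\le\varepsilon/4$ for some $v$ with all $|v_j|\in[\varepsilon,\ell]$. By RIP, such points $A_Sv$ for different supports are at least $\varepsilon$ apart. Their projections onto $V_T$ are therefore $\varepsilon/2$-separated in a ball of radius $k\ell$. By a volume bound, each $T$ has $\lesssim\varepsilon^{-k}$ compatible supports.

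We show that three classes of sets are unlikely to reach gain $t_\varepsilon$ when (i) holds. Recall that $e^{-t_\varepsilon}\lesssim(\varepsilon m)^{-k}$.

1. *Incompatible sets.* Here $\operatorname{dist}(x,V_T)\ge\varepsilon R/4\ge\ell^2$. By (A.2), their total probability is $\lesssim q^ke^{-\ell^3/4}\le\varepsilon$.
2. *Compatible sets that are not $\rho$-aligned.* Their expected number is $\lesssim q^k\varepsilon^{-k}/\binom pk\lesssim(m/\varepsilon)^k$, and each has $w\le1/\Lambda$. By (A.3), their total probability is $\lesssim\varepsilon^{-2k}/\Lambda=\varepsilon$.
3. *Aligned sets with $|J(T)|<k$.* By Lemma A.3, $Z_S\le m/\varepsilon$ except with probability $3k\varepsilon$. On this event, the same lemma bounds their expected number by $O((m/\varepsilon)^k/p)$. Their total probability is $\lesssim\varepsilon+\varepsilon^{-2k}/p\lesssim\varepsilon$.

Every remaining set is aligned and has $J(T)=S$. This proves (ii).

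For (iii), purity gives $\|x-R\sum_jz_jb_j\|=O(\ell\Lambda)$. If $V$ is the span of the $b_j$, then $\hat y-x=P_Vg-P_{V^\perp}x$ has norm $O(\ell\Lambda)$. The matrix with columns $b_j$ has least singular value at least $1/\sqrt2-6k^{3/2}\rho\ge\frac12$, which gives the bounds on the coefficients. ∎

**Proof of Theorem 3.5(a).** The case $R\le1$ is trivial, and the case $R\ge p^{3k}$ will follow from part (b). Otherwise, take $\varepsilon=R^{-1/(3k(4k+2))}$, so that $\Lambda^2=R^{1/(3k)}\le\min(p,R)$.

If $\varepsilon>\ell^{-2}$, then $d_R\le2\lesssim\varepsilon$. If $\varepsilon\le\ell^{-2}$, then $\varepsilon$ is admissible. A uniform element of $S$ is uniform in $[p]$, so Lemma A.6(ii) shows that the fraction of indices with no $\rho$-pure column is $\lesssim\varepsilon$. Hence $d_R\lesssim\varepsilon+\rho^2\lesssim\varepsilon$. ∎

For the rest of the proof, assume $R\ge p^{3k}$. Fix an admissible $\varepsilon_0=\ell^{-O(1)}$ for which the failure probability in Lemma A.6 is at most $0.01$.

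**Lemma A.7 (Deletion).** *If $\gamma\ge1/p$ and $\mathbb EG_{B_0\cup A}\ge G^*-\gamma$, then $q-|B_0|\lesssim\gamma q$.*

*Proof.* Let $B_1=B_0\cup A$ and $n=q-|B_1|$. Since $p\le\gamma q$, it suffices to prove $n\lesssim\gamma q$. We may assume $n\ge2$ and $\gamma\le\varepsilon_0$.

Apply Lemma A.6 to $B_1$, padded to $q$ columns, with parameter $\varepsilon_0$. With probability at least $\frac12$, its conclusions hold and the residual $r=y-\hat y$ has norm at least $\sqrt d/2$. This is because $\|r-g\|\lesssim1$ and $d\ge\ell^C$.

Independently of the sample, choose a uniform unit vector $u$ and $\lfloor n/2\rfloor$ of the $q$ padded columns. For each chosen $b$, add both vectors $b\pm u/(8\ell R)$ to the unpadded dictionary $B_1$. The result has at most $q$ columns, and its gain is never smaller.

Consider a sample as above and one column $b_j$ of its optimal set. If $b_j$ is chosen, the gain increases by at least
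$$
\nu\,|\langle r,u\rangle|-\nu^2/2,\qquad \nu=\frac{|\hat z_j|}{8\ell R}\in\Big[\frac{\varepsilon_0}{16\ell},\frac14\Big].
$$
Since $\mathbb E_u|\langle r,u\rangle|\ge\|r\|\sqrt{2/(\pi d)}\ge3/8$, this has mean at least $\nu/4$. The total expected improvement cannot exceed $\gamma$, so
$$
\gamma\ge\frac12\cdot\frac{\lfloor n/2\rfloor}q\cdot\frac{\varepsilon_0}{64\ell}.\qquad∎
$$

From here on, $B$ is the dictionary in Theorem 3.5.

**Lemma A.8 (Cluster Structure).**

*(i) Each $i\in[p]$ is the first label of $\lesssim m$ columns. In particular, $N_S\lesssim m$ for all $S$.*

*(ii) Let $\varepsilon$ be admissible and put $\eta=1/(\Lambda^2R)$. Let $B_0$ be a maximal set of $\rho$-pure columns with pairwise distances at least $\eta$. Then $|B\setminus B_0|\lesssim\varepsilon q$.*

*Proof.* (i) Suppose the optimal set $T$ uses a column with first label $i$. By Lemma A.2(i), either $i\in S$ or $\Delta(S,V_T)>\rho_0$. By (A.6) with $\varepsilon=1/p$ and (A.3), this has probability
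$$
\lesssim\frac1p+\Big(\frac pm\Big)^k\frac{q^k}R=\frac1p+\frac{p^{2k}}R\lesssim\frac1p .
$$
By (A.4), deleting all columns with first label $i$ and adding $A$ loses $\lesssim1/p$ in expected gain. Now apply Lemma A.7.

(ii) On the event of Lemma A.6, replace each $b_j$ by some $b_j'\in B_0$ within distance $\eta$. The approximation changes by $f=\sum_j\hat z_j(b_j'-b_j)$, and $\|f\|\le2k\ell/\Lambda^2$. Since $f$ is spanned by $2k$ columns of $B$,
$$
|\langle y-\hat y,f\rangle|\le(\ell+\|x-\hat y\|)\,\|f\|\lesssim1/\Lambda .
$$
The gain therefore drops by $\lesssim\varepsilon$. Off this event, use $G_{B_0\cup A}\ge0$ and (A.4). Altogether $G^*-\mathbb EG_{B_0\cup A}\lesssim\varepsilon$, and Lemma A.7 applies. ∎

The next lemma passes from typical samples to samples that involve any prescribed atom.

**Lemma A.9 (Moving a Cluster).** *There is $K_2=K_2(k)$ such that, for every $i\in[p]$,*
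$$
\mathbb P\big(G_B\ge k\log m-K_2\log\ell\ \big|\ i\in S\big)\ge0.3 .
$$

*Proof.* Let $\mathcal E$ be the event of Lemma A.6 with parameter $\varepsilon_0$, and put $t=t_{\varepsilon_0}-1=k\log m-O(\log\ell)$. Since $\mathbb P(\mathcal E\mid i\notin S)\ge0.98$, some $j\ne i$ satisfies
$$
\mathbb P(\mathcal E\mid j\in S,\ i\notin S)\ge0.98 .
$$
Work under this conditioning, and define $y'=y+Rz_j(A_i-A_j)$. This is a sample with the same noise $g$, conditioned on its support containing $i$ and not $j$.

*Step 1: Copying.* Let $\mathcal C$ consist of the vectors $b+s(A_i-A_j)$, where $b$ has first label $j$, $s\in(4\ell R)^{-1}\mathbb Z$, and $|s-1|\le\ell^K/R$. By Lemma A.8(i), $|\mathcal C|\lesssim m$.

On $\mathcal E$, the number $s^*=Rz_j/\hat z_j$ satisfies $|s^*-1|\lesssim1/R$. Choose $K=K(k)$ so that both grid points adjacent to $s^*$ are allowed. To approximate $y'$, keep all coefficients and replace $b_j$ by $b_j+s(A_i-A_j)$. The residual becomes
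$$
(y-\hat y)+\hat z_j(s^*-s)(A_i-A_j).
$$
For both adjacent grid points, the second term has norm at most $1$. For one of them, it has nonpositive inner product with $y-\hat y$. With that choice, the gain on $y'$ is at least $t$.

*Step 2: Thinning.* Fix $\omega=(S,z)$. For $v\in\mathcal C$, let $\pi_v$ be the probability over $g$ that $\mathcal E$ holds and Step 1 selects $v$. For at least a $0.96$ fraction of $\omega$, we have $\sum_v\pi_v\ge\frac12$. The other $k-1$ columns have first labels in $S$, so (A.2) and Lemma A.8(i) give
$$
\pi_v\lesssim m^{k-1}e^{-t}\lesssim1/m.
$$

Choose $h=\ell^{-O(1)}\le\frac12$ with $h|\mathcal C|\le m/(100\ell^2)$. Form $D$ by keeping each element of $\mathcal C$ independently with probability $h$. For $\omega$ as above, $Y=\sum_{v\in D}\pi_v$ has mean at least $h/2$ and variance at most $(\max_v\pi_v)\,\mathbb EY$. By Chebyshev's inequality, $\mathbb P_D(Y<h/4)\lesssim1/m$, so this probability is at most $0.01$. Also $\mathbb P(|D|>m/\ell^2)\le0.01$.

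We can therefore fix $D$ with $|D|\le m/\ell^2$ such that $Y\ge h/4$ for at least a $0.9$ fraction of $\omega$.

*Step 3: Restoring constant probability.* Fix such an $\omega$. Let $F(g)$ be the largest gain on $y'$ among subspaces spanned by one vector of $D$ and $k-1$ columns of $B$ with first labels in $S$. By (A.1), $F$ is convex. There are $\lesssim m^k$ such subspaces, so Step 2 and (A.2) give
$$
\mathbb P(F\ge t)\ge h/4,\qquad \mathbb P(F\ge t+a)\lesssim e^{-a}\quad(0\le a\le k\ell).
$$
Define $u>0$ by $\Phi(-u)=h/4$. Then $u^2=O(\log\ell)$, and so $\Phi(-2u)\ge\ell^{-O(1)}$. Thus some $a=O(\log\ell)$, independent of $\omega$, satisfies $\mathbb P(F\ge t+a)\le\Phi(-2u)$. Lemma A.10 below gives $\mathbb P(F\ge t-a)\ge\frac12$.

Return to the original law of the samples. Since $\mathbb P(j\notin S\mid i\in S)\ge1-k/p$, we have shown that
$$
\mathbb P(G_{B\cup D}\ge t-a\mid i\in S)\ge0.4 .
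$$

*Step 4: Comparing with $B$.* The hypothesis $q\ge p^2\ell^2$ says that $p\le m/\ell^2$. Hence (A.5) gives $\mathbb E[G_{B\cup D}-G_B]\le2/p$. The difference is nonnegative and $\mathbb P(i\in S)=k/p$, so its conditional mean given $i\in S$ is at most $1$. It therefore exceeds $10$ with conditional probability at most $0.1$. It follows that $\mathbb P(G_B\ge t-a-10\mid i\in S)\ge0.3$. ∎

**Proof of Theorem 3.5(b).** Let $\varepsilon=\ell^{-K_3}$, where $K_3=K_3(k)\ge2$ will be chosen below. Take $C$ large enough that $\varepsilon$ is admissible and $\Lambda^{3k}\le\varepsilon m$. Let $B_0$ and $\eta$ be as in Lemma A.8(ii).

Suppose that no $\rho$-pure column has first label $i$. We claim that
$$
\mathbb E\Big[\sum_Tw(S,V_T)\ \Big|\ i\in S\Big]\lesssim\varepsilon m^k. \tag{A.7}
$$
We divide the sets $T$ into four classes. In the last three, all columns of $T$ have first labels in $S$, by Lemma A.2(i).

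1. *Sets with $\Delta(S,V_T)>\rho_0$.* Their total weight is $O(q^k/R)=O(m^kp^{-2k})$.

2. *Sets with $\rho<\Delta(S,V_T)\le\rho_0$.* Their total weight is at most $N_S^k/\Lambda\lesssim\varepsilon m^k$.

3. *Sets that are $\rho$-aligned and contain a column $b\notin B_0$.* Such a column has a label in $S\setminus\{i\}$. Indeed, if its first label is $i$, then it is not pure, and so its second label is in $S$. Given $i\in S$, a fixed column has a label in $S\setminus\{i\}$ with probability $O(1/p)$. By Lemma A.8, the expected number of these sets is $\lesssim(\varepsilon q/p)\,m^{k-1}=\varepsilon m^k$.

4. *Sets that are $\rho$-aligned and lie in $B_0$.* All $k$ first labels are in $S\setminus\{i\}$, so two columns $b,b'$ share a first label. Both are pure, which gives $\|b'-b\|\le12k\rho$. Since $b'-b\in V_T$,
$$
\operatorname{dist}(b'-b,U_S)\le12k\rho^2\le\eta/4,
$$
where we used $\Lambda^4\le p^2$ and $R\ge p^{3k}$. Fix $S$ and $b$. As $b'$ ranges over its possible values, the projections of $b'-b$ onto $U_S$ are $\eta/2$-separated in a $k$-dimensional ball of radius $12k\rho$. There are thus $O((\rho/\eta)^k)=O(\Lambda^{3k})$ choices of $b'$. The number of these sets is $\lesssim m^{k-1}\Lambda^{3k}\le\varepsilon m^k$.

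This proves (A.7). Combining it with (A.3) gives
$$
\mathbb P\big(G_B\ge k\log m-K_2\log\ell\ \big|\ i\in S\big)\lesssim\varepsilon .
$$
The implied power of $\ell$ does not depend on $\varepsilon$, so a large enough $K_3$ contradicts Lemma A.9. Hence every $A_i$ is within $6k\Lambda/R\le\ell^C/R$ of a column of $B$.

For the last assertion, take $K_3$ large enough that also $|B\setminus B_0|\le q/(2\ell)$. Every column of $B_0$ is within $\ell^C/R$ of an atom. By separation, at most $2p\le q/(2\ell)$ of these columns are at distance less than $\eta/2$ from some $\pm A_i$. Finally, $\eta/2\ge\ell^{-C}/R$ for large $C$. ∎

### A.3 Auxiliary Lemma

We use the following case of the inequality of Ehrhard (1983). If $\mu$ is the standard Gaussian measure on $\mathbb R^d$ and $K,K'$ are nonempty convex sets, then
$$
\Phi^{-1}\big(\mu(\tfrac12K+\tfrac12K')\big)\ge\tfrac12\Phi^{-1}(\mu(K))+\tfrac12\Phi^{-1}(\mu(K')).
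$$

**Lemma A.10.** *Let $F:\mathbb R^d\to\mathbb R$ be convex, let $g\sim\mathcal N(0,I_d)$, and let $a,u>0$. If $\mathbb P(F(g)\ge t)\ge\Phi(-u)$ and $\mathbb P(F(g)\ge t+a)\le\Phi(-2u)$, then $\mathbb P(F(g)\ge t-a)\ge\frac12$.*

*Proof.* Suppose not. Then the convex sets $K=\{F<t-a\}$ and $K'=\{F<t+a\}$ satisfy $\mu(K)>\frac12$ and $\mu(K')\ge\Phi(2u)$. By convexity, $\frac12K+\frac12K'\subseteq\{F<t\}$. Ehrhard's inequality gives $\mu(F<t)>\Phi(u)$, which contradicts the first hypothesis. ∎
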